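\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathrsfs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Cdet}{\mathscr C_{\rm det}}
\newcommand{\Crand}{\mathscr C_{\rm rand}}
\newcommand{\Og}{\mathscr O^{1^{\rm st}}}
\newcommand{\Ov}{\mathscr O^{0^{\rm th}+1^{\rm st}}}

\title{On the complexity of finding stationary points\\ without function values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors and for every fixed $d\ge2$, how many gradient queries a deterministic algorithm needs to find an $\eps$-stationary point of a smooth non-convex function on the cube $[0,1]^d$ when function values are unavailable.
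In the plane the answer is $\Theta(1/\eps)$. This is the square of the complexity with function values, and it equals the complexity of finding a Brouwer fixed point.
In dimension three the answer lies between $\Omega(1/\eps)$ and $O(\eps^{-1}\log(1/\eps))$.
For $d\ge4$ we show that $O(\eps^{-2(d-1)/(d+1)})$ gradients suffice. Up to logarithms, this matches a lower bound of Ou, Paudice and Wang for deterministic algorithms that also see function values.
For $d\ge4$ we also give a randomized gradient-only algorithm that is polynomially faster than every deterministic algorithm with function values.
\end{abstract}

\section{Introduction}

Gradient descent (GD) finds an $\eps$-stationary point of a smooth function $f$ in $O(1/\eps^2)$ steps, and it never evaluates $f$.
The classical methods that beat it in low dimension work by comparing values of $f$ at distant points \citep{vavasis,bm,hz}.
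We ask when such comparisons are necessary.

\citet{cbs} answered this question on the real line. With values and derivatives, $\Theta(\log(1/\eps))$ queries are needed. With derivatives alone, the complexity is $\Theta(1/\eps)$ for randomized algorithms and $\Theta(1/\eps^2)$ for deterministic ones.
The last bound holds on $\R^d$ for every $d$. It suggests that a deterministic algorithm gains a great deal from function values, and more than it would gain from randomness.

That lower bound relies on an unbounded domain, since its oracle reports the same slope at every point.
On the cube $[0,1]^d$, which is the setting of \citet{vavasis} and \citet{bm}, such an oracle loses as soon as the right corner is queried.
To our knowledge, the deterministic gradient-only complexity on the cube was not known for any $d\ge2$, even up to logarithms.

This complexity lies between two well-studied quantities. It is at least the complexity with function values. It is at most the cost of forgetting that $\nabla f$ is a gradient and searching for a fixed point of the projected gradient step. Finding an $\eps$-approximate fixed point of a $2$-Lipschitz self-map of the cube takes $\Theta(\eps^{-(d-1)})$ deterministic queries for $d\ge2$ \citep{hpv,chendeng}.
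We show that both extremes occur.

\begin{table}[h]
\centering\small
\begin{tabular}{ccccc}
\textbf{Dimension} & \textbf{Gradients only} & \textbf{Lower Bound} & \textbf{Upper Bound} & \textbf{With values (known)}\\
\midrule
$2$ & $\Theta(1/\eps)$ & Theorem~\ref{thm:lower} & \citet{zss} & $\Theta(1/\sqrt\eps)$\\
$3$ & $\widetilde\Theta(1/\eps)$ & Theorem~\ref{thm:lower} & Theorem~\ref{thm:upper} & exponent in $[5-\sqrt{17},1]$\\
$d\ge4$ & $\widetilde\Theta(\eps^{-2(d-1)/(d+1)})$ & \citet{opw} & Theorem~\ref{thm:upper} & $\widetilde\Theta(\eps^{-2(d-1)/(d+1)})$
\end{tabular}
\caption{Deterministic query complexity on $[0,1]^d$, for fixed $d$.}\label{tab}
\end{table}

\paragraph{Our contributions.}
Table~\ref{tab} gives the deterministic gradient-only exponent on the cube in every fixed dimension $d\ge2$. Our results have four consequences.
\begin{itemize}
\item \textbf{On the square, a gradient field is as hard as an arbitrary vector field.}
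Every deterministic gradient-only algorithm needs $\Omega(1/\eps)$ queries (Theorem~\ref{thm:lower}). The best earlier bound that we know of is $\Omega(1/\sqrt\eps)$ \citep{vavasis}.
\item \textbf{The exponent in dimension three is one.}
The rate $1/\eps$ of \citet{bm} can be reached without function values, up to one logarithm, and no deterministic algorithm can improve on it without them. With function values, the deterministic exponent in this dimension is still open.
\item \textbf{From dimension four on, function values do not help deterministic algorithms.}
On the cube they save at most a polylogarithmic factor (Theorem~\ref{thm:upper}).
\item \textbf{From dimension four on, randomness is worth more than function values.}
On the cube, a randomized gradient-only algorithm beats every deterministic algorithm with values by a polynomial factor (Theorem~\ref{thm:rand}). This reverses the order found by \citet{cbs} on the line.
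\end{itemize}

\paragraph{Related works.}
With function values, the planar complexity is due to \citet{vavasis}, \citet{bm} and \citet{hz}.
The cut-and-flow algorithm of \citet{bm} has exponent $2(d-1)/(d+1)$ on the cube. \citet{opw} removed a logarithm from it, proved it optimal up to logarithms among deterministic algorithms for $d\ge4$, and proved the lower exponent $5-\sqrt{17}$ for $d=3$. They also found the randomized exponents on the cube.
On $\R^d$, GD is optimal even among randomized algorithms with values: in high dimension by \citet{carmon}, for $d\ge7$ by \citet{zls}, and up to logarithms for $d=6$ by \citet{opw}.

The closest work to ours is \citet{zss}, which gives deterministic and randomized trapping algorithms that use only gradients, including the $O(1/\eps)$ bound on the square. Theorem~\ref{thm:lower} shows that this bound is optimal.
A recent preprint \citep{true} proves that the planar problem is PPAD-complete when only a circuit for the gradient is given. Theorem~\ref{thm:lower} is a counterpart of that result for query complexity.

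\paragraph{Conventions and notation.}
A function is \emph{$\beta$-smooth} if its gradient is $\beta$-Lipschitz.
For a cube $C$ and $x\in C$, let $N_C(x)=\{n:\langle n,y-x\rangle\le0\text{ for all }y\in C\}$ be the normal cone.
The point $x$ is \emph{$\eps$-stationary} if $\dist(-\nabla f(x),N_C(x))\le\eps$. In the interior of $C$ this says that $\norm{\nabla f(x)}\le\eps$.
We write $B(x,r)$ for an open disc.
The dimension is fixed, $\eps$ is sufficiently small, and implied constants may depend on $d$. A tilde hides powers of $\log(1/\eps)$.

\section{Results}

This section states the theorems and explains the constructions. Complete proofs are in Appendix~\ref{app}.

At a point $x$ of the cube, the oracle $\Og$ returns $\nabla f(x)$ and the oracle $\Ov$ returns $(f(x),\nabla f(x))$.
Let $\Cdet(\eps;d,\mathscr O)$ be the least number of queries to $\mathscr O$ with which a deterministic algorithm finds an $\eps$-stationary point of every $1$-smooth function on $[0,1]^d$.
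Define $\Crand$ in the same way for randomized algorithms that succeed with probability at least $1/2$.
It is convenient to work with a large cube and a constant tolerance.

\begin{lemma}\label{lem:scale}
For either oracle and either class of algorithms, finding an $\eta$-stationary point of a $\beta$-smooth function on a cube of side $L$ has the same complexity as the problem above with $\eps=\eta/(\beta L)$.
\end{lemma}
\begin{proof}
Translate the cube to $[0,L]^d$ and replace $f$ by $x\mapsto f(Lx)/(\beta L^2)$. The new function is $1$-smooth, gradients are divided by $\beta L$, and normal cones are unchanged. This substitution is invertible.
\end{proof}

\subsection{Lower bound for deterministic algorithms}

We use a resisting oracle \citep{ny} on the square $[-R,R]^2$, where $R$ is of order $1/\eps$. It must answer $\Omega(R)$ queries without revealing a stationary point.

The usual constructions do not achieve this.
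The oracle cannot report a fixed continuous vector field, because by Brouwer's theorem every such field has a stationary point.
The oracle of \citet{hpv} hides a tube of constant width in which the field is reversed, but its field is not a gradient.
In a gradient field the tube becomes a valley whose depth grows with its length. Smoothness then forces the width to be of order $\sqrt R$, which leads to the bound of \citet{vavasis}.

Our oracle answers according to two different functions.
In a \emph{settled region} $D$, initially the disc of radius $R/2$, it uses a function $F$ with no critical point, initially $F(x)=x_1$.
Away from $D$ it uses $g(x)=\norm x^2/R$, whose only stationary point is the origin. We call the queries answered by $g$ \emph{pending}.
The two fields have different winding numbers, so they cannot be joined without creating a zero. The oracle never joins them. When a group of pending queries comes close to $D$, it enlarges $D$ to contain the group, and it modifies $F$ to agree with the answers already given there.

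The main step is to make this modification without creating a small gradient.
For a finite set $P\subset\R^2$ and $\lambda>0$, call an open disc $B$ \emph{$\lambda$-crowded} if its radius is positive and at most $\lambda\,|P\cap B|$. Define
\begin{align}\label{eq:U}
U_\lambda(P)=\text{the union of all $\lambda$-crowded discs}.
\end{align}
Sets of this kind appear in Cartan's lemma on small values of polynomials. The components of $U_\lambda(P)$ have total diameter $O(\lambda|P|)$.
We show that one can add a constant vector $v$ to the gradient on $U_\lambda(P)$ by a perturbation that is supported in $U_{160\lambda}(P)$ and has gradient at most $3\norm v$ everywhere.
Repeating this on a constant number of nested sets, we turn the gradient in small steps from $e_1$ to the direction of $\nabla g$, along a path that stays away from zero. Absorbing $k$ queries moves the boundary of $D$ by $O(k)$, so the oracle lasts for $\Omega(R)$ queries.

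The perturbations shift the value of $F$ near each query by an amount that we do not control. This is where the absence of function values is used.
Hiding corrections between the queries is the idea behind the lower bound of \citet{cbs}, and it is related to Alberti's Lusin theorem for gradients \citep{alberti}. Turning a derivative in small steps is in the spirit of the $h$-principle \citep{gromov}.
The details are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For every $d\ge2$,
\begin{align*}
\Cdet(\eps;d,\Og)\ge\Omega\Bigl(\frac1\eps\Bigr).
\end{align*}
The bound holds for infinitely differentiable $1$-smooth functions, even if each query returns all derivatives of order at least one.
\end{theorem}

\subsection{A nearly optimal deterministic algorithm}

Differences of function values are integrals of the gradient. On a segment of length $\ell$, the midpoint rule with $n$ queries has error at most $\ell^2/(4n)$.
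On a grid of spacing $h$ we want errors of order $h^2$, because this is the accuracy to which the grid captures the minimum of $f$.
Integrating from neighbor to neighbor with one query per edge fails, since an error of order $h^2$ accumulates at every step.

We integrate along a dyadic tree instead. Consider the $k$-dimensional grid $a+h\{0,\dots,m\}^k$ with $m=2^J$. The \emph{ancestors} of the vertex $v=a+hz$ are
\begin{align}\label{eq:anc}
v^{(j)}=a+h\,2^j\lfloor z/2^j\rfloor,\qquad j=0,\dots,J+1,
\end{align}
where the floor is taken in each coordinate. Thus $v^{(0)}=v$ and $v^{(J+1)}=a$. We call the segment from $v^{(j+1)}$ to $v^{(j)}$ an \emph{edge of level $j$}.
Such an edge needs about $4^j$ queries, and there are about $m^k/2^{kj}$ of them. For $k\ge3$ the total is dominated by the shortest edges, so each value costs $O(1)$ gradients on average.

\begin{lemma}\label{lem:recover}
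Let $f$ be $1$-smooth on a cube that contains the grid. One can deterministically estimate $f(v)-f(a)$ at every vertex $v$, with error at most $kh^2/4$, using
\begin{align*}
O(m^2)\ \text{ if }k=1,\qquad O(m^2\log^2(2m))\ \text{ if }k=2,\qquad O(m^k)\ \text{ if }k\ge3
\end{align*}
gradient queries.
\end{lemma}

We use these estimates, with $k=d-1$, in the cut-and-flow method of \citet{bm}. As in \citet{opw}, we take projected steps and adapt the grid to the shrinking cube.
The domain is $C=[0,R]^d$ with $R=1/\eps$, and the tolerance is $1$.
The subroutine $\textsc{Descend}(x,\delta)$ takes $\lceil8\delta\rceil$ projected gradient steps of size one from $x$ and returns the last iterate. If it meets a $1$-stationary point, the whole algorithm stops and outputs that point.

\medskip
\noindent\textbf{Algorithm 1: \textsc{IntegrateAndCut}.}
Start with $K=C$ and any $x\in C$. While the side $r$ of $K$ exceeds $1/(2\sqrt d)$, do the following.
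\begin{enumerate}
\item Put a grid of spacing $h=r/m$ on each of the $d$ sections of $K$ by the coordinate hyperplanes through its center. The integer $m$ is specified in \eqref{eq:m}.
\item Estimate $f(v)-f(x)$ at all vertices $v$ of these grids, with error at most $e=dh^2/2$.
\item If the least estimate is at most $-e$, let $u$ be a vertex that attains it. Otherwise let $u=x$.
\item Set $x\gets\textsc{Descend}(u,2dh^2)$. Replace $K$ by the one of its $2^d$ subcubes of side $r/2$ that contains $x$.
\end{enumerate}
Finally, output the result of one projected gradient step from $x$.
\medskip

Appendix~\ref{app:upper} proves Lemma~\ref{lem:recover} and the following guarantee. The case $d=2$ recovers the bound of \citet{zss}.

\begin{theorem}\label{thm:upper}
For fixed $d\ge2$, \textsc{IntegrateAndCut} shows that
\begin{align*}
\Cdet(\eps;d,\Og)\le
\begin{cases}
O(1/\eps), & d=2,\\
O(\eps^{-1}\log(1/\eps)), & d=3,\\
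O(\eps^{-2(d-1)/(d+1)}), & d\ge4.
\end{cases}
\end{align*}
For $d\ge4$, the complexities $\Cdet(\eps;d,\Og)$ and $\Cdet(\eps;d,\Ov)$ therefore agree up to a polylogarithmic factor.
\end{theorem}

\subsection{A faster randomized algorithm}

With stratified random sampling \citep{haber}, an edge of level $j$ needs only about $2^{4j/3}$ queries.
We combine this with the single-grid method of \citet{opw}, which uses a random warm start in the manner of \citet{aldous}. That method samples vertices of a grid, descends from the best one, and explores the connected set of low cells that it reaches.
It inspects only a small part of the grid, so we integrate an edge only when a vertex below it is inspected. The explored cells are connected, so they share most of their long edges.
The analysis is in Appendix~\ref{app:rand}.

\begin{theorem}\label{thm:rand}
For fixed $d\ge4$,
\begin{align*}
\Crand(\eps;d,\Og)\le\widetilde O(\eps^{-q_d}),\qquad\text{where}\quad q_d=\frac{2d\,(3d+1)}{3d^2+13d-6}<\frac{2\,(d-1)}{d+1}.
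\end{align*}
In particular, $\Crand(\eps;d,\Og)$ is polynomially smaller than $\Cdet(\eps;d,\Ov)$.
\end{theorem}

For example, $q_4=52/47\approx1.106$, while the deterministic exponent in dimension four is $1.2$.

\section{Conclusion}

For deterministic algorithms on the cube, function values save a square root in dimension two, and at most logarithmic factors from dimension four on.
Our bounds match up to a constant only in the plane, and we have not shown that the randomized bound is tight. Three questions remain.
\begin{itemize}
\item \textbf{Do function values change the deterministic exponent in dimension three?} By Theorems~\ref{thm:lower} and~\ref{thm:upper}, this is equivalent to asking whether the exponent of cut and flow can be improved there.
\item \textbf{Is the logarithm in dimension three necessary?} It arises because all levels of the dyadic tree are equally expensive on a planar grid.
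\item \textbf{Do function values help randomized algorithms on the cube in every fixed dimension $d\ge2$?} For $d\ge6$ the exponent with values is $2d/(d+4)$ \citep{opw}, and $q_d$ exceeds it by $O(1/d^2)$.
\end{itemize}

\appendix

\section{Proofs}\label{app}

\subsection{Preliminaries}

We use the following result only to compare our upper bounds with the oracle $\Ov$.

\begin{theorem}[{\citealp[Theorem~2]{opw}}]\label{thm:opw}
For each fixed $d\ge4$ there are $c_d,\zeta_d>0$ such that, for all sufficiently small $\eps$,
\begin{align*}
\Cdet(\eps;d,\Ov)\ge c_d\,\eps^{-2(d-1)/(d+1)}\big/\log^{\zeta_d}(\mathrm e/\eps).
\end{align*}
\end{theorem}

The next two lemmas are standard. In both, $f$ is $1$-smooth on the cube $C$.

\begin{lemma}\label{lem:descend}
Let $\delta>0$. The call $\textsc{Descend}(x,\delta)$ uses $O(1+\delta)$ gradient queries. If it does not find a $1$-stationary point, it returns a point $y$ with $f(y)<f(x)-\delta$, joined to $x$ by a path in $C$ on which $f\le f(x)$.
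Moreover, if a projected gradient step has length at most $1/2$, then its endpoint is $1$-stationary.
\end{lemma}
\begin{proof}
Let $x^+$ be the projection of $x-\nabla f(x)$ onto $C$, and put $w=x^+-x$. Then $n=-w-\nabla f(x)$ belongs to $N_C(x^+)$, and $\norm{\nabla f(x^+)+n}\le2\norm w$. This proves the last assertion.
The inequality $\langle n,x-x^+\rangle\le0$ gives $\langle\nabla f(x),w\rangle\le-\norm w^2$. By smoothness,
\begin{align}\label{eq:step}
f(x+tw)\le f(x)-(t-t^2/2)\,\norm w^2\qquad\text{for }0\le t\le1.
\end{align}
So $f\le f(x)$ along the step, and $f$ drops by more than $1/8$ unless $x^+$ is $1$-stationary. Stationarity can be tested from the gradient alone.
\end{proof}

\begin{lemma}\label{lem:round}
If $y$ lies in an axis-parallel cube of side $h$ and dimension at most $d$ contained in $C$, then some vertex $v$ of that cube satisfies $f(v)\le f(y)+dh^2/8$.
\end{lemma}
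\begin{proof}
Round the coordinates of $y$ at random to obtain a vertex $V$ with mean $y$. Then $\mathbb E\norm{V-y}^2\le dh^2/4$, and smoothness gives $\mathbb Ef(V)\le f(y)+dh^2/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first record some properties of the sets \eqref{eq:U}. They are open, bounded, and increasing in both $\lambda$ and $P$.

\begin{lemma}\label{lem:U}
Let $P\subset\R^2$ be finite and let $\lambda>0$.
\begin{enumerate}
\item[(a)] The set $U_\lambda(P)$ contains $P$, and its open $\lambda$-neighborhood is contained in $U_{2\lambda}(P)$.
\item[(b)] The set $U_\lambda(P)$ is covered by finitely many discs of total diameter at most $10\lambda|P|$.
\item[(c)] If $W$ is a union of connected components of $U_\lambda(P)$, then $W=U_\lambda(P\cap W)$. A single component $W$ has diameter at most $10\lambda|P\cap W|$.
\end{enumerate}
\end{lemma}
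\begin{proof}
(a) For $p\in P$ the disc $B(p,\lambda)$ is $\lambda$-crowded. A $\lambda$-crowded disc contains at least one point of $P$, so increasing its radius by $\lambda$ gives a $2\lambda$-crowded disc.

(b) By the Vitali covering lemma, there are disjoint $\lambda$-crowded discs whose fivefold dilates cover $U_\lambda(P)$. They contain disjoint non-empty subsets of $P$. Hence there are finitely many of them, and their radii sum to at most $\lambda|P|$.

(c) Each crowded disc lies in one component, together with the points of $P$ that it contains. This gives the first claim. For the second, fix $x\in W$. The image of $W$ under $y\mapsto\norm{y-x}$ is an interval containing $0$, and by (b) it has length at most $10\lambda|P\cap W|$.
\end{proof}

The next lemma prescribes a gradient on $U_\lambda(P)$ while changing nothing outside a somewhat larger set.

\begin{lemma}\label{lem:local}
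Let $\phi:\R^2\to\R$ be $\kappa$-Lipschitz. There is a $3\kappa$-Lipschitz function $h$ such that $h-\phi$ is constant on each component of $U_\lambda(P)$, and $h=0$ outside $U_{40\lambda}(P)$.
\end{lemma}
\begin{proof}
Write $U=U_\lambda(P)$ and $V=U_{40\lambda}(P)$. For $y\notin V$ and $r\ge0$, let $a_y(r)$ be the Lebesgue measure of the set of $t\in[0,r]$ for which the circle of radius $t$ about $y$ misses $U$. We claim that
\begin{align}\label{eq:half}
a_y(r)\ge r/2.
\end{align}
Let $r>0$. Since $y\notin V$, every disc $B(y,t)$ contains fewer than $t/(40\lambda)$ points of $P$.
Suppose that a $\lambda$-crowded disc $B$ of radius $\rho$ meets the closed disc of radius $r$ about $y$. Then $B\subseteq B(y,r+2\rho)$, so $\rho\le\lambda|P\cap B|<(r+2\rho)/40$. Hence $\rho<r/38$ and $B\subseteq B(y,2r)$.
All such discs are therefore contained in $U_\lambda(P')$, where $P'=P\cap B(y,2r)$ has fewer than $r/(20\lambda)$ points.
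By Lemma~\ref{lem:U}(b), they are covered by discs of total diameter at most $r/2$. The radii of the circles about $y$ that meet a given disc form an interval no longer than its diameter. This proves \eqref{eq:half}.

Now define
\begin{align*}
\pi(x)=\inf_{y\notin V}\bigl\{\phi(y)+2\kappa\,a_y(\norm{x-y})\bigr\}.
\end{align*}
By \eqref{eq:half}, each term is at least $\phi(y)+\kappa\norm{x-y}\ge\phi(x)$, so $\pi\ge\phi$. Taking $y=x$ shows that $\pi=\phi$ outside $V$.
Each function $x\mapsto a_y(\norm{x-y})$ is $1$-Lipschitz. It is locally constant on $U$, because for $x\in U$ all circles about $y$ of radius close to $\norm{x-y}$ meet the open set $U$.
So $\pi$ is $2\kappa$-Lipschitz and is constant on each component of $U$. Take $h=\phi-\pi$.
\end{proof}

From now on, let
\begin{align*}
g(x)=\frac{\norm x^2}{R},\qquad M=32,\qquad\lambda_s=160^s,\qquad\Lambda=\lambda_{M+1},\qquad U^s(P)=U_{\lambda_s}(P).
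\end{align*}

\begin{lemma}\label{lem:patch}
There is a universal constant $\beta>0$ with the following property. Let $P$ be a non-empty set of at most $R/(120\Lambda)$ points of $[-R,R]^2$, all of norm at least $R/2$, such that $U^{M+1}(P)$ is connected. Then there is a $C^\infty$ function $H$, with compact support in $U^M(P)$, such that
\begin{align*}
e_1+\nabla H=\nabla g\ \text{ on }U^0(P),\qquad\norm{e_1+\nabla H}\ge\tfrac12\ \text{ on }\R^2,\qquad\norm{\nabla^2H}\le\beta\ \text{ on }\R^2.
\end{align*}
\end{lemma}
\begin{proof}
We drop $P$ from the notation $U^s(P)$. Fix $p\in P$ and set $v_1=\nabla g(p)=2p/R$, so that $1\le\norm{v_1}\le3$.
Join $v_1$ radially to the unit circle, and then along the circle to $e_1$. This path has length at most $2+\pi<31/6$. It therefore contains vectors $v_1,\dots,v_M=e_1$ with $\norm{v_s}\ge1$ and $\norm{v_s-v_{s+1}}\le1/6$. Put
\begin{align*}
\phi_0(x)=g(x)-\langle v_1,x\rangle,\qquad\phi_s(x)=\langle v_s-v_{s+1},x\rangle\quad(1\le s<M).
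\end{align*}
The functions $\phi_s$ with $s\ge1$ are $\frac16$-Lipschitz. So is $\phi_0$ on the closed disc of radius $R/12$ about $p$, and this disc contains $U^{M+1}$ by Lemma~\ref{lem:U}(c). Outside the disc, replace $\phi_0$ by its composition with the projection onto the disc. Then $\phi_0$ is $\frac16$-Lipschitz everywhere.

Fix a smooth radial probability density $\psi$ supported in $B(0,1/2)$. For $0\le s<M$, apply Lemma~\ref{lem:local} to $\phi_s$ with $\lambda=2\lambda_s$, and let $h_s$ be the convolution of the result with $\psi$. Then $h_s$ is $C^\infty$ and has three properties.
\begin{enumerate}
\item[(i)] We have $\norm{\nabla h_s}\le\frac12$ and $\norm{\nabla^2h_s}\le\frac12\int\norm{\nabla\psi}$.
\item[(ii)] The support of $h_s$ is a compact subset of $U^{s+1}$. Indeed, it lies within distance $1/2$ of $U_{80\lambda_s}(P)$, and Lemma~\ref{lem:U}(a) applies.
\item[(iii)] We have $\nabla h_s=\nabla\phi_s$ on $U^s$. Indeed, for $x\in U^s$ the disc $B(x,1)$ lies in $U_{2\lambda_s}(P)$. On this disc, the function being convolved has gradient $\nabla\phi_s$, which is affine. Convolution with $\psi$ preserves affine functions.
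\end{enumerate}
Let $H=h_0+\dots+h_{M-1}$. The claims about its support and its Hessian follow from (i) and (ii).
By (ii) and (iii), the sum of the gradients telescopes:
\begin{align*}
e_1+\nabla H=
\begin{cases}
\nabla g & \text{on }U^0,\\
v_{s+1}+\nabla h_s & \text{on }U^{s+1}\setminus U^s,\quad 0\le s<M,\\
e_1 & \text{outside }U^M.
\end{cases}
\end{align*}
On $U^0$ this also equals $v_1+\nabla h_0$. In every case the norm is at least $1-\frac12$.
\end{proof}

We call $H$ a \emph{patch} for $P$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $d=2$. Indeed, if $f$ depends only on the first two coordinates, then these coordinates of an $\eps$-stationary point form an $\eps$-stationary point on the square.

Work on $C=[-R,R]^2$. Count the output of the algorithm as one more query, and suppose that the total number of queries is $Q\le R/(120\Lambda)$. We construct a $\beta$-smooth function for which none of the queries is $\frac14$-stationary. By Lemma~\ref{lem:scale} with $\eps=1/(8\beta R)$, this proves the theorem.

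\medskip\noindent\textbf{The state of the oracle.}
The oracle keeps a set $D$, a finite set $P$ of pending queries, and a function $F$. Initially $D$ is the closed disc of radius $R/2$ about the origin, $P$ is empty, and $F(x)=x_1$. The set $D$ only grows. Between queries, the following conditions hold.
\begin{enumerate}
\item[(I1)] $F$ is the sum of $x_1$ and finitely many patches, whose supports are pairwise disjoint and contained in $D$.
\item[(I2)] Every past query either lies in $D$ and received the derivatives of $F$, or lies in $P$ and received the derivatives of $g$.
\item[(I3)] $D\cap U^{M+1}(P)=\varnothing$.
\end{enumerate}
By (I1) and Lemma~\ref{lem:patch}, $F$ is $\beta$-smooth and $\norm{\nabla F}\ge\frac12$ everywhere.

\medskip\noindent\textbf{Answering a query $x$.}
If $\dist(x,D)<\Lambda/2$, the oracle returns the derivatives of $F$ and adds $x$ to $D$. Otherwise it returns the derivatives of $g$ and adds $x$ to $P$. Conditions (I1) and (I2) still hold. Condition (I3) may fail, but we claim that the updated sets satisfy
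\begin{align}\label{eq:weak}
D\cap U^M(P)=\varnothing.
\end{align}
To check this, let $D_0$ and $P_0$ be the sets before the query.

In the first case we must show that $x\notin U^M(P_0)$. If $x$ lay in a $\lambda_M$-crowded disc, then increasing its radius by $\Lambda/2$ would give a $\Lambda$-crowded disc that meets $D_0$. This contradicts (I3).

In the second case, suppose that a disc of radius $\rho$ meets $D_0$ and is $\lambda_M$-crowded for $P_0\cup\{x\}$. If it contains $k\ge1$ points of $P_0$, then $\rho\le\lambda_M(k+1)\le\Lambda k$, which contradicts (I3). Otherwise it contains $x$ and $\rho\le\lambda_M$. Then $\dist(x,D_0)<2\lambda_M<\Lambda/2$, again a contradiction.

\medskip\noindent\textbf{Restoring (I3).}
Consider the components $W$ of $U^{M+1}(P)$ that meet $D$. For each of them, $P\cap W$ satisfies the hypotheses of Lemma~\ref{lem:patch}: its points lie outside $D$, there are at most $Q$ of them, and $U^{M+1}(P\cap W)=W$.
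The oracle \emph{absorbs} all these components. That is, for each one it adds a patch for $P\cap W$ to $F$, removes $P\cap W$ from $P$, and adds $W$ to $D$.

The patch for $W$ is supported in $U^M(P\cap W)\subseteq W$. By \eqref{eq:weak}, this open set misses the set $D$ as it stood before the absorption. So the new supports are disjoint from the old ones and from each other, which gives (I1).
The derivatives of $F$ at the queries already in $D$ do not change. Near each point of $P\cap W$ we now have $\nabla F=\nabla g$. This gives (I2).
By Lemma~\ref{lem:U}(c), the new set $U^{M+1}(P)$ is the union of the components that were not absorbed. This gives (I3).

\medskip\noindent\textbf{No answer is stationary.}
Adding a query to $D$ increases $\sup_{y\in D}\norm y$ by at most $\Lambda/2$. Absorbing $W$ increases it by at most $10\Lambda|P\cap W|$, because $W$ meets $D$. Each query is counted at most once, so at all times
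\begin{align*}
\sup_{y\in D}\norm y\le R/2+10\Lambda Q<R.
\end{align*}
A query answered by $F$ is thus an interior point of $C$ with gradient norm at least $\frac12$.
A query $x$ answered by $g$ has $\norm x\ge R/2$. Every $n\in N_C(x)$ satisfies $\langle n,x\rangle\ge0$, so $\norm{\nabla g(x)+n}\ge2\norm x/R\ge1$.
In neither case is the query $\frac14$-stationary.

\medskip\noindent\textbf{The final function.}
After the last query, absorb all remaining components of $U^{M+1}(P)$, whether or not they meet $D$. The argument above again gives (I1) and (I2), and now $P$ is empty. So the resulting function $f=F$ is $\beta$-smooth and agrees with every answer. A deterministic algorithm run on $f$ makes the same queries and fails.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:recover} and Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:recover}]
Along a segment of length $\ell$, the directional derivative of $f$ is $1$-Lipschitz. Split the segment into $n$ equal pieces and replace this derivative on each piece by its value at the midpoint. The error in the integral is at most $n\cdot(\ell/n)^2/4=\ell^2/(4n)$.

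An edge of level $j$ has length at most $\sqrt k\,2^jh$. It is determined by its endpoint $v^{(j)}$, so there are at most $(m/2^j+1)^k\le(2m/2^j)^k$ such edges. Put
\begin{align*}
Z=\sum_{j=0}^J2^{(2-k)j/2},\qquad b_j=\frac{2^{(2-k)j/2}}{Z},\qquad n_j=\Bigl\lceil\frac{4^j}{b_j}\Bigr\rceil.
\end{align*}
Integrate each edge of level $j$ with $n_j$ queries. The error is at most $kh^2b_j/4$. Since $\sum_jb_j=1$, summing along the ancestors of $v$ estimates $f(v)-f(a)$ to within $kh^2/4$.
The number of queries is at most
\begin{align*}
\sum_{j=0}^J\Bigl(\frac{2m}{2^j}\Bigr)^k\,\frac{2\cdot4^j}{b_j}=2^{k+1}m^kZ^2.
\end{align*}
Finally, $Z=O(\sqrt m)$ for $k=1$, $Z=J+1$ for $k=2$, and $Z=O(1)$ for $k\ge3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:scale} we may work on $C=[0,R]^d$ with $R=1/\eps$ and tolerance $1$.

We first implement Step 2. For each of the $d$ sections, apply Lemma~\ref{lem:recover} with $k=d-1$, and integrate from $x$ to the corner $a$ of that section with $m^2$ queries. This segment has length at most $\sqrt d\,r$. The total error is at most $(d-1)h^2/4+dh^2/4\le e$, as required.

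\medskip\noindent\textbf{Correctness.}
Assume that no call to \textsc{Descend} finds a $1$-stationary point. Let $\partial_CK$ be the boundary of $K$ relative to $C$. We claim that at the start of each round
\begin{align}\label{eq:trap}
x\in K\qquad\text{and}\qquad f(x)<f(y)\quad\text{for all }y\in\partial_CK.
\end{align}
This holds at first because $\partial_CC$ is empty. When it holds, a path in $C$ that starts in $K$ and has $f\le f(x)$ cannot leave $K$.

Let $\mu$ be the least value of $f$ on the grids. The point $u$ of Step 3 satisfies
\begin{align*}
f(u)\le f(x)\qquad\text{and}\qquad f(u)\le\mu+2e.
\end{align*}
If $u$ attains a least estimate that is at most $-e$, both inequalities follow from the error bound. Otherwise $u=x$, all estimates exceed $-e$, and so $\mu>f(x)-2e$.

By Lemma~\ref{lem:descend}, the new point $x'$ lies in $K$ and satisfies $f(x')<f(x)$. It also satisfies $f(x')<\mu+2e-2dh^2=\mu-dh^2$.
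By Lemma~\ref{lem:round}, $f\ge\mu-dh^2/8$ on the $d$ sections. So $x'$ lies on none of them, and it determines a unique subcube. The relative boundary of this subcube is contained in the union of $\partial_CK$ and the sections. Hence \eqref{eq:trap} holds in the next round.

When the loop ends, $K$ has diameter at most $1/2$. By \eqref{eq:step} and \eqref{eq:trap}, the last projected step stays in $K$. Its endpoint is $1$-stationary by Lemma~\ref{lem:descend}.

\medskip\noindent\textbf{Number of queries.}
A round uses the queries of Lemma~\ref{lem:recover} with $k=d-1$, a further $O(m^2)$ for the segments from $x$, and $O(1+r^2/m^2)$ for the descent. Let $m$ be the least integer of the form $2^J$, $J\ge0$, that is at least
\begin{align}\label{eq:m}
r^{1/2}\quad(d=2),\qquad\Bigl(\frac r{\log(2+r)}\Bigr)^{1/2}\quad(d=3),\qquad r^{2/(d+1)}\quad(d\ge4).
\end{align}
Since $r>1/(2\sqrt d)$, the round then costs $O(r)$, $O(r\log(2+r))$ and $O(r^{2(d-1)/(d+1)})$ queries, respectively.
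Summing over $r=R,R/2,R/4,\dots$ gives the three bounds.
The last assertion follows from Theorem~\ref{thm:opw} and the inequality $\Cdet(\eps;d,\Ov)\le\Cdet(\eps;d,\Og)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Work on $C=[0,R]^d$ with $R=1/\eps$ and tolerance $1$, and normalize $f(0)=0$. Let $\gamma=d(3d+1)/(6d-3)$, and let $m=2^J$ be the least power of two that is at least $R^{2/(\gamma+2)}$. Put
\begin{align*}
h=R/m,\qquad\delta=dh^2,\qquad s=m^{d/(2d-1)}.
\end{align*}
Then $m^d=s^{2d-1}$ and $s^{d+1/3}=m^\gamma$. We use the grid $h\{0,\dots,m\}^d$, its closed cells, and the tree \eqref{eq:anc} with $a=0$.

\medskip\noindent\textbf{Estimates.}
Split each edge of level $j$ into $n_j=\lceil(4^jL)^{2/3}\rceil$ equal pieces, and estimate its integral from one independent uniform point in each piece. For an edge of length $\ell$, each piece contributes an unbiased term that ranges over an interval of length at most $(\ell/n_j)^2$.
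Since $\ell^2\le4^j\delta$, Hoeffding's inequality shows that the error on the edge exceeds $\delta/(J+1)$ with probability at most $2\exp(-2L^2/(J+1)^2)$.

There are $O(2^{dJ})$ edges. Take $L$ to be a sufficiently large constant multiple of $(J+1)^{3/2}$. Let $\widehat f(v)$ be the sum of the estimates along the ancestors of $v$. By a union bound, with probability at least $0.9$,
\begin{align}\label{eq:good}
|\widehat f(v)-f(v)|\le\delta\qquad\text{for every vertex }v.
\end{align}
All random points are drawn in advance, but the gradients on an edge are queried only when that edge is first needed.

\medskip\noindent\textbf{The algorithm.}
\begin{enumerate}
\item Sample $N=\lceil s^{d-1}\rceil$ vertices uniformly and independently. Let $v_0$ have the least estimate among them, and put $\tau=\widehat f(v_0)$. Call a cell \emph{low} if one of its vertices has $\widehat f<\tau$.
\item Let $x=\textsc{Descend}(v_0,6\delta)$.
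\item Explore the connected component $\mathcal K$ of low cells that contains $x$, where two cells are adjacent if they intersect. Let $v$ be a vertex of a cell of $\mathcal K$ with the least estimate.
\item Run $\textsc{Descend}(v,3\delta)$.
\end{enumerate}

\noindent\textbf{Correctness.}
Assume \eqref{eq:good}, and suppose that neither descent finds a $1$-stationary point.
By Lemma~\ref{lem:round}, every cell that contains a point $y$ has a vertex with estimate at most $f(y)+2\delta$. In particular, the cell is low if $f(y)<\tau-2\delta$.

We have $f(x)<f(v_0)-6\delta\le\tau-5\delta$. So the cells containing $x$ are low, $\widehat f(v)<\tau-3\delta$, and $f(v)<\tau-2\delta$.
The path of the second descent therefore meets only low cells, and so it stays in $\mathcal K$. Its endpoint $y$ satisfies $f(y)<f(v)-3\delta\le\widehat f(v)-2\delta$. A cell of $\mathcal K$ that contains $y$ then has a vertex with estimate below $\widehat f(v)$. This contradicts the choice of $v$.

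\medskip\noindent\textbf{Number of queries.}
Condition on the estimates and order the vertices by them. With probability at least $1-\mathrm e^{-3}$, the sample contains one of the first $\lceil3(m+1)^d/N\rceil=O(s^d)$ vertices. On this event there are $O(s^d)$ low cells.

Step 3 inspects the cells of $\mathcal K$ and their neighbors. These form a connected family of $O(s^d)$ cells, so a walk of $O(s^d)$ steps between adjacent cells visits all of them. The vertices seen in any $2^j$ consecutive steps have $O(1)$ distinct ancestors of level $j$.
Hence, when $2^j\le s$, Steps 1 and 3 together use $O(s^d/2^j)$ edges of level $j$. When $2^j>s$, we use the bound $O(m^d/2^{dj})$ on the number of all edges of level $j$.
The number of queries spent on estimates is therefore
\begin{align*}
\widetilde O\Bigl(\sum_{2^j\le s}\frac{s^d}{2^j}\,2^{4j/3}+\sum_{2^j>s}\frac{s^{2d-1}}{2^{dj}}\,2^{4j/3}\Bigr)=\widetilde O(s^{d+1/3})=\widetilde O(m^\gamma).
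\end{align*}
The descents cost $O(1+R^2/m^2)$. By the choice of $m$, the total is $\widetilde O(R^{2\gamma/(\gamma+2)})$, and $2\gamma/(\gamma+2)=q_d$.
We stop the algorithm if it exceeds this budget. It succeeds with probability at least $0.9-\mathrm e^{-3}>1/2$.

After clearing denominators, the inequality $q_d<2(d-1)/(d+1)$ becomes $(3d-1)(d-3)>0$, which holds for $d\ge4$. The comparison with $\Cdet(\eps;d,\Ov)$ now follows from Theorem~\ref{thm:opw}.
\end{proof}

\end{document}
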